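# How Large Can a Riemannian Strongly Convex Set Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset of a manifold is Riemannian strongly convex if its logarithmic image at each of its points is strongly convex. Small balls are known to have this property. We show that in negative curvature every such set is small, whatever its shape. If the sectional curvature is at most $-\kappa$, the diameter is at most $34/\sqrt\kappa$. If the images are only convex up to a factor $\lambda$, the bound grows like $\lambda\log\lambda$, and this order is optimal. We also prove a dimension-free bound for positive definite matrices and an inradius bound under pinched negative Ricci curvature. Finally, Euclidean space is the only Cartan–Hadamard manifold whose balls are all Riemannian strongly convex, and we compute the exact radius at which hyperbolic balls lose the property.

## 1 Introduction

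The curvature of a feasible set can speed up optimization. In Hilbert spaces, the Frank–Wolfe algorithm has improved rates on strongly convex sets [5, 6]. Such sets exist at every scale, since all balls are examples.

On a manifold, the Riemannian Frank–Wolfe algorithm [17] optimizes, at an iterate $x$, a linear function over the logarithmic image $\operatorname{Exp}_x^{-1}(\mathcal C)$ of the feasible set. Scieur, Martínez-Rubio, Kerdreux, d'Aspremont and Pokutta [16] call $\mathcal C$ *Riemannian strongly convex* when these images are strongly convex for all $x\in\mathcal C$. From this property they derive a global linear rate for smooth convex objectives with nonvanishing gradient. Using a pullback estimate of Criscitiello and Boumal [3], they verify the property for small balls. In hyperbolic space of curvature $-1$, their condition requires a radius below $1/8$.

Some related questions have been studied. Kristály, Li, López and Nicolae [13] proved that a Cartan–Hadamard manifold is flat if convex hulls formed in a tangent space always agree with geodesic convex hulls. Kohli and Rabin [12] studied when radial dilations preserve convexity in the hyperbolic plane and on the sphere. Exponential divergence of geodesics obstructs acceleration [8, 3], and negative curvature also obstructs good barriers [4]. To our knowledge, no upper bound on the size of a Riemannian strongly convex set was known.

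**Motivation.** The restriction to small balls might come from the perturbative proof, or from the choice of shape. For instance, a geodesic segment of any length has convex logarithmic images, so one might hope to thicken it slightly. We ask whether large examples exist. The answer resembles the Bonnet–Myers theorem with the sign of the curvature reversed.

**Contributions.** All results concern Cartan–Hadamard manifolds.

1. In Section 3, we bound the diameter by $34/\sqrt\kappa$ when the sectional curvature is at most $-\kappa$. The bound involves neither the dimension, a lower curvature bound, nor the strong convexity parameter. It extends to approximately convex images.
2. In Section 4, we treat symmetric spaces. For positive definite matrices of any size, the diameter in Hilbert's projective metric is at most $68$.
3. In Section 5, we bound the inradius when the Ricci curvature lies between two negative constants. Flats are allowed, and no symmetry is assumed.
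4. In Section 6, we show that the manifold is Euclidean if all its large balls have convex logarithmic images.
5. In Section 7, we find the critical radius $r_*\approx3.60$ for hyperbolic balls and show that it is the sharp inradius bound in hyperbolic space. We also show that the order of growth in Section 3 is optimal.

## 2 Preliminaries and Notations

### 2.1 Cartan–Hadamard Manifolds

Throughout, $\mathcal M$ is complete and simply connected, with dimension $n\ge2$ and sectional curvature $\sec\le0$. Each $\operatorname{Exp}_x$ is then a diffeomorphism. We write $d$ for the distance, $[y,z]$ for a geodesic segment, $B(x,r)$ for a closed ball, and $\angle_x(y,z)$ for an angle at $x$. The average over unit vectors $v\in T_x\mathcal M$ is $\mathbb E_v$. With $\mathfrak R$ the curvature tensor, set
$$A_vw=-\mathfrak R(w,v)v .$$
The operator $A_v$ is symmetric and positive semidefinite, and Jacobi fields along $\gamma$ satisfy $Y''=A_{\gamma'}Y$. We use four standard facts.

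**Triangle comparison** [1]. The distance to a point is convex along geodesics. Suppose $\sec\le-\kappa\le0$, and replace a triangle by one with the same side lengths in the plane of curvature $-\kappa$. This decreases neither its angles nor the distance from a vertex to the opposite side. In particular,
$$d(y,z)^2\ge d(x,y)^2+d(x,z)^2-2d(x,y)d(x,z)\cos\angle_x(y,z).\tag{1}$$

**Hessian comparison** [15]. If $\sec\ge-\Lambda$, the Hessian of $d(\cdot,p)$ at distance $t>0$ from $p$ has norm at most $\sqrt\Lambda\coth(t\sqrt\Lambda)$.

**Busemann functions** [9]. For a unit-speed ray $\gamma$, the function $\lim_{R\to\infty}(d(\cdot,\gamma(R))-R)$ is convex and $C^2$. Its gradient is the limit of $\nabla d(\cdot,\gamma(R))$.

**Santaló's formula** [2]. Let $\Omega$ be a ball with inner unit normal $N$, and let $Q\ge0$ be measurable on its unit tangent bundle. If $\gamma_v$ is the chord of $\Omega$ with initial velocity $v$, then
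$$\int_\Omega\mathbb E_v\,Q(x,v)\,dx=\int_{\partial\Omega}\mathbb E_v\Big[\langle v,N\rangle_+\int Q(\gamma_v,\gamma_v')\,dt\Big]dA.\tag{2}$$

### 2.2 Sets and Their Logarithmic Images

A *body* is a compact geodesically convex set $\mathcal C$ with nonempty interior. For $x\in\mathcal C$, its *logarithmic image* is $\mathcal C_x=\operatorname{Exp}_x^{-1}(\mathcal C)$. The *depth* of $x$ is $\delta(x)=d(x,\partial\mathcal C)$, and the *inradius* is $\rho(\mathcal C)=\max_{\mathcal C}\delta$.

A compact convex subset of Euclidean space is $\alpha$-strongly convex if, with any two points $u,v$ and any $t\in[0,1]$, it contains the ball of radius $\alpha t(1-t)\|u-v\|^2$ around $(1-t)u+tv$. For a smooth boundary, this means that all principal curvatures are at least $2\alpha$ (see [7]).

**Definition 2.1 (Riemannian Strong Convexity [16, Definition 3.3]).** A compact set $\mathcal C$ is Riemannian strongly convex if there is $\alpha>0$ such that $\mathcal C_x$ is $\alpha$-strongly convex for every $x\in\mathcal C$.

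Our upper bounds need less than this.

**Definition 2.2 (Convexity Defect).** The *defect* of a body is
$$\lambda(\mathcal C)=\inf\{\lambda\ge1:\ \operatorname{conv}(\mathcal C_x)\subseteq\lambda\,\mathcal C_x\ \text{ for all }x\in\mathcal C\}\in[1,\infty].$$
The body is *Riemannian convex* if $\lambda(\mathcal C)=1$, that is, if every $\mathcal C_x$ is convex.

A finite infimum is attained, since $\mathcal C_x$ is compact. A Riemannian strongly convex set with more than one point is a Riemannian convex body.

## 3 Diameter Bound under Negative Sectional Curvature

If $\mathcal C_x$ is convex, geodesics that leave $x$ in nearly the same direction exit $\mathcal C$ at nearly the same time. We quantify this, and then show that a large body always contains two geodesics that violate it.

**Lemma 3.1 (Three-Point Inequality).** *Let $\mathcal C$ be a body of defect $\lambda<\infty$. Let $x\in\operatorname{int}\mathcal C$, $y\in\partial\mathcal C$ and $z\in\mathcal C\setminus\{x\}$. If $\theta=\angle_x(y,z)\le\pi/2$, then*
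$$\frac1{\lambda\,d(x,y)}\le\frac1{d(x,z)}+\frac{\sin\theta}{\delta(x)}.\tag{3}$$

*Proof.* Let $G$ be the gauge (Minkowski functional) of $\operatorname{conv}(\mathcal C_x)$. It is sublinear, $G(w)\le\|w\|/\delta(x)$ for all $w$, and $G(\operatorname{Exp}_x^{-1}z)\le1$. The open set $\{G<1/\lambda\}$ lies in $\mathcal C_x$, so $G(\operatorname{Exp}_x^{-1}y)\ge1/\lambda$. The unit vectors toward $y$ and $z$ satisfy $u_y=\cos\theta\,u_z+w$ with $\|w\|=\sin\theta$. Apply $G$. ∎

**Lemma 3.2 (Visual Angles).** *Suppose $\sec\le-1$, and let $\theta=\angle_x(y,z)$.*

*(a) If $d(x,[y,z])\ge h>0$, then $\sin(\theta/2)\le1/\cosh h$.*

*(b) If $d(y,z)<d(x,z)$, then $\theta<\pi/2$ and $\sin\theta\le\sinh d(y,z)/\sinh d(x,z)$.*

*Proof.* By triangle comparison, it suffices to work in the hyperbolic plane, with $\theta>0$.

For (a), let the bisector at $x$ meet $[y,z]$ at $m$. The line through $m$ perpendicular to the bisector meets $[x,y]$ or $[x,z]$. This gives a right triangle whose third angle has cosine $\cosh d(x,m)\sin(\theta/2)$. That cosine is at most $1$, and $d(x,m)\ge h$.

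For (b), the angle $\theta$ is smaller than the angle at $y$, so it is acute. The bound follows from the law of sines. ∎

**Theorem 3.3 (Diameter Bound).** *Suppose $\sec\le-\kappa<0$. Every body $\mathcal C$ of finite defect $\lambda$ satisfies*
$$\sqrt\kappa\,\operatorname{diam}\mathcal C\le34\,\lambda(1+\ln\lambda).$$
*In particular, every Riemannian strongly convex set has diameter at most $34/\sqrt\kappa$.*

*Proof.* Rescale so that $\kappa=1$, and put
$$L=\ln\lambda,\qquad\mu=\lambda(1+L)\le\lambda^2,\qquad r=6+2L,\qquad\rho=\rho(\mathcal C).$$
We find $p\in\mathcal C$ such that $\ell:=d(p,z)\le17\mu$ for every $z\in\mathcal C$.

*Case 1: $\rho\ge r$.* Choose $p$ with $\delta(p)=r$, and $y\in\partial\mathcal C$ with $d(p,y)=r$. Fix $z\in\mathcal C$. We may assume $\ell>r$.

Let $m$ be the point of $[y,z]$ nearest to $p$. If $m\ne p$, let $\sigma$ be the unit-speed ray from $m$ through $p$. If $m=p$, let $\sigma$ be any unit-speed ray from $m$ orthogonal to $[y,z]$. In both cases $\sigma$ makes an angle of at least $\pi/2$ with $[m,w]$ for every $w\in[y,z]\setminus\{m\}$. Hence, for every $w\in[y,z]$, the convex function $s\mapsto d(\sigma(s),w)$ is nondecreasing, and by (1) it is at least $s$.

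Set $x=\sigma(d(m,p)+r-1)$. Then
$$\delta(x)\ge1,\qquad d(x,y)\le2r-1,\qquad d(x,z)\ge\ell,\qquad d(x,[y,z])\ge r-1 .$$
By Lemma 3.2(a), the angle $\theta=\angle_x(y,z)$ is acute and $\sin\theta\le4e^{1-r}\le4e^{-5}/\mu$. Also $\lambda\,d(x,y)\le\lambda(11+4L)\le11\mu$. Now (3) gives
$$\frac1\ell\ge\frac1\mu\Big(\frac1{11}-4e^{-5}\Big)>\frac1{17\mu}.$$

*Case 2: $\rho<r$.* Choose $p$ with $\delta(p)=\rho$, and put $t=10+4L$. Fix $z\in\mathcal C$. We may assume $\ell>t$.

Let $q\in[p,z]$ be at distance $t$ from $p$. Since $p$ has maximal depth, some $y\in\partial\mathcal C$ satisfies $d(q,y)\le\rho$. By Lemma 3.2(b), the angle $\theta=\angle_p(y,q)=\angle_p(y,z)$ is acute, and
$$\frac{\sin\theta}{\delta(p)}\le\frac{\sinh\rho}{\rho\sinh t}\le\frac{\sinh r}{r\sinh t}\le\frac{e^{r-t}}6\le\frac{e^{-4}}{6\mu}.$$
Also $\lambda\,d(p,y)\le\lambda(16+6L)\le16\mu$. Inequality (3) at $p$ gives
$$\frac1\ell\ge\frac1\mu\Big(\frac1{16}-\frac{e^{-4}}6\Big)>\frac1{17\mu}.\qquad∎$$

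Thus a segment longer than $34/\sqrt\kappa$ lies in no Riemannian convex body, although its own logarithmic images are convex.

## 4 Diameter Bound in Symmetric Spaces

Symmetric spaces of higher rank contain flats, so Theorem 3.3 does not apply to them directly. We reach them through sections and projections.

**Lemma 4.1 (Sections and Projections).** *Let $\mathcal C$ be a body.*

*(a) If a complete connected totally geodesic submanifold $\mathcal N$ meets $\operatorname{int}\mathcal C$, then $\mathcal C\cap\mathcal N$ is a body in $\mathcal N$ of defect at most $\lambda(\mathcal C)$.*

*(b) If $\pi$ is the projection onto a factor of a Riemannian product, then $\pi(\mathcal C)$ is a body of defect at most $\lambda(\mathcal C)$.*

*Proof.* Both sets are compact and geodesically convex, with nonempty interior. Their logarithmic images are $\mathcal C_x\cap T_x\mathcal N$ and $d\pi_x(\mathcal C_x)$. Linear sections and linear images preserve the inclusion $\operatorname{conv}S\subseteq\lambda S$. ∎

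**Theorem 4.2 (Symmetric Spaces).** *Let $\mathcal M$ be symmetric, and let $\mathcal C$ be a body of finite defect $\lambda$. For all $x,y\in\mathcal C$, the vector $v=\operatorname{Exp}_x^{-1}y$ satisfies*
$$\|A_v\|_{\rm op}^{1/2}\le34\,\lambda(1+\ln\lambda).$$

*Proof.* By Lemma 4.1(b), we may discard the Euclidean factor. A body is the closure of its interior, so we may also assume $x\in\operatorname{int}\mathcal C$.

We use the restricted root decomposition [10]. Identify $T_x\mathcal M$ with the $-1$ eigenspace of the Cartan involution $\vartheta$, and choose a maximal abelian subspace $\mathfrak a$ containing $v$. The nonzero eigenvalues of $A_v=(\operatorname{ad}v)^2$ have the form $\beta(v)^2$, where $\beta$ is a root.

Fix $\beta$ and a nonzero $X$ in its root space. Put $E=X-\vartheta X$ and $E'=X+\vartheta X$. For $H\in\mathfrak a$, we have $[H,E]=\beta(H)E'$ and $[H,E']=\beta(H)E$, while $[E,E']$ is a multiple of the vector in $\mathfrak a$ dual to $\beta$. Thus $\mathfrak a\oplus\mathbb RE$ is a Lie triple system. The corresponding totally geodesic submanifold contains $x$ and $y$. It is the product of a hyperbolic plane of curvature $-\|\beta\|^2$ and the Euclidean space $\ker\beta$.

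Intersect $\mathcal C$ with this submanifold and project to the hyperbolic plane. By Lemma 4.1, the result is a body of defect at most $\lambda$. The images of $x$ and $y$ are at distance $|\beta(v)|/\|\beta\|$. Apply Theorem 3.3. ∎

**Example: Symmetric Positive Definite Matrices.** Take the metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. If $V$ has eigenvalues $v_i$, then at the identity $A_V$ has eigenvalues $(v_i-v_j)^2/4$. By affine invariance, any two matrices $X,Y$ in a Riemannian strongly convex set satisfy
$$\ln\frac{\text{largest eigenvalue of }X^{-1}Y}{\text{smallest eigenvalue of }X^{-1}Y}\le68 .$$
The left side is Hilbert's projective distance. The bound does not depend on the size of the matrices.

## 5 Inradius Bound under Negative Ricci Curvature

A general manifold has no totally geodesic planes to restrict to. We replace them by an average over directions.

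**Theorem 5.1 (Inradius Bound).** *Suppose $-\Lambda\le\operatorname{Ric}\le-\kappa<0$ on unit vectors. Every Riemannian convex body satisfies*
$$\rho(\mathcal C)\le c_n\frac{\sqrt\Lambda}{\kappa},\qquad\text{where }c_n=6400\,n^2\varepsilon^{-3}\text{ and }\varepsilon=32^{-n}/16 .$$

For $x\in\operatorname{int}\mathcal C$, let $F_x$ be the gauge of $\mathcal C_x$. It is convex and $1/\delta(x)$-Lipschitz. For a unit vector $v$, the number $1/F_x(v)$ is the exit time of the geodesic with initial velocity $v$. In Euclidean space, $F$ is the Funk metric of $\mathcal C$ [14].

Let $Z(x,v)$ be the gradient of the restriction of $F_x$ to the unit sphere. For each $x$, it exists for almost every $v$. Define
$$Q(x,v)=\langle A_vZ,Z\rangle\ge0,\qquad W(x)=\mathbb E_v[F_x(v)\,v].$$
We bound $Q$ from above along geodesics and from below on tangent spheres. Comparing these two ways of integrating is a classical device that goes back to Hopf [11].

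### 5.1 Upper Bound along Geodesics

**Lemma 5.2 (Integral along a Chord).** *Let $\delta(p)=r>0$ and $0<b\le r/4$. Let $\gamma:[t_0,t_1]\to B(p,b)$ be a unit-speed geodesic. If $Z(\gamma,\gamma')$ exists at one time, then it exists at all times, and*
$$\int_{t_0}^{t_1}Q(\gamma,\gamma')\,dt\le\frac{128}{r^3}.$$

*Proof.* Extend $\gamma$, and let $y=\gamma(\ell)$ be its forward exit point. Take $t<\ell$ with $x=\gamma(t)\in\operatorname{int}\mathcal C$, and write $v=\gamma'(t)$ and $\tau=\ell-t$.

The gauge $F_x$ is differentiable at $v$ exactly when the tangent cone of $\mathcal C_x$ at $\tau v$ is a half-space. Diffeomorphisms preserve tangent cones, so this happens exactly when the tangent cone of $\mathcal C$ at $y$ is a half-space. The last condition does not depend on $t$.

Let $\nu$ be an outer normal of that half-space. Then $dF_x|_v$ is a positive multiple of $w\mapsto\langle\nu,d(\operatorname{Exp}_x)_{\tau v}w\rangle$. Since $dF_x|_v(v)=1/\tau>0$, we can normalize $\langle\nu,\gamma'(\ell)\rangle=1$, and the multiple is then $1/\tau$. For $w\perp v$, this reads
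$$\langle Z,w\rangle=\tau^{-2}\langle\nu,J(\ell)\rangle,$$
where $J$ is the Jacobi field with $J(t)=0$ and $J'(t)=w$.

Let $Y$ be the normal Jacobi field with $Y(\ell)=0$ and $Y'(\ell)=\gamma'(\ell)-\nu$. The Wronskian $\langle Y,J'\rangle-\langle Y',J\rangle$ is constant, so $\langle Y(t),w\rangle=\langle\nu,J(\ell)\rangle$. Therefore
$$Y(t)=(\ell-t)^2Z(\gamma(t),\gamma'(t)),\qquad\|Y(t)\|\le\frac{(\ell-t)^2}{\delta(\gamma(t))}.\tag{4}$$

Put $g=\|Y\|^2$ and $T=\ell-t_1\ge3r/4$. We have $g''\ge2\langle A_{\gamma'}Y,Y\rangle\ge0$, and hence $g'(t_1)\le g'(\ell)=0$. At time $t_0-r/4$, the depth is at least $r/2$ and the remaining exit time is at most $T+2b+r/4\le2T$. So (4) gives $g(t_0-r/4)\le64T^4/r^2$. Since $g$ is convex and nonnegative,
$$T^4\int_{t_0}^{t_1}Q\le\int_{t_0}^{t_1}\langle A_{\gamma'}Y,Y\rangle\le-\frac{g'(t_0)}2\le\frac2r\,g(t_0-r/4)\le\frac{128\,T^4}{r^3}.\qquad∎$$

### 5.2 Lower Bound on Tangent Spheres

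**Lemma 5.3 (Average over Directions).** *For every $x\in\operatorname{int}\mathcal C$, we have $\mathbb E_vQ(x,v)\ge n\kappa\|W(x)\|^2$.*

*Proof.* Write $W=W(x)$. The vector field $v\mapsto A_vW$ on $T_x\mathcal M$ is tangent to every sphere centered at $0$. Its divergence on the unit sphere therefore equals its Euclidean divergence. In an orthonormal basis $(e_i)$, this is
$$-\sum_i\langle\mathfrak R(W,e_i)v+\mathfrak R(W,v)e_i,\,e_i\rangle=\operatorname{Ric}(W,v).$$
Integrating by parts against the Lipschitz function $F_x$ gives
$$\mathbb E_v\langle A_vW,Z\rangle=-\mathbb E_v[F_x(v)\operatorname{Ric}(W,v)]=-\operatorname{Ric}(W,W).$$
Also $\mathbb E_v\langle A_vW,W\rangle=-\operatorname{Ric}(W,W)/n$. As $A_v\succeq0$, the Cauchy–Schwarz inequality yields
$$\operatorname{Ric}(W,W)^2\le\tfrac1n|\operatorname{Ric}(W,W)|\;\mathbb E_vQ .$$
The claim follows from $|\operatorname{Ric}(W,W)|\ge\kappa\|W\|^2$. ∎

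### 5.3 Proof of Theorem 5.1

Let $o$ have maximal depth $\rho$, and choose $y\in\partial\mathcal C$ with $d(o,y)=\rho$. Put $r=\varepsilon\rho/2$, and let $p\in[o,y]$ be at distance $r$ from $y$. Then $\delta(p)=r$.

If $r\sqrt\Lambda\le1$, we are done because $\kappa\le\Lambda$. Otherwise put $b=1/(16\sqrt\Lambda)\le r/4$ and $\Omega=B(p,b)$. For $x\in\Omega$,
$$\tfrac34r\le\delta(x)\le d(x,y)\le\tfrac54r,\qquad d(x,o)\ge\tfrac34r .$$

Let $e$ and $u$ be the unit vectors at $x$ pointing toward $y$ and $o$. They are opposite when $x=p$. The hypotheses $\sec\le0$ and $\operatorname{Ric}\ge-\Lambda$ imply $\sec\ge-\Lambda$. By Hessian comparison, each of the two fields has covariant derivative of norm at most $\sqrt\Lambda\coth(3/4)\le2\sqrt\Lambda$ on $\Omega$. Hence $\|e+u\|\le4b\sqrt\Lambda=1/4$.

The function $f=\delta(x)F_x$ is sublinear and $1$-Lipschitz. The geodesic in direction $u$ passes through $o$, so its exit time is at least $\rho$. The geodesic in direction $e$ exits at $y$. Thus
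$$f(u)\le\frac{5r}{4\rho}\le\varepsilon,\qquad f(-u)\ge f(e)-\frac14\ge\frac35-\frac14>\frac14 .$$
By the elementary Lemma A.1, this asymmetry forces $\|W(x)\|\ge\varepsilon/(n\delta(x))\ge4\varepsilon/(5nr)$.

Now insert Lemmas 5.2 and 5.3 into (2), using $\mathbb E_v\langle v,N\rangle_+\le1/2$:
$$\frac{16\kappa\varepsilon^2}{25\,nr^2}\operatorname{vol}\Omega\le\frac{64}{r^3}\operatorname{area}\partial\Omega .$$
By the divergence theorem and Hessian comparison,
$$b\operatorname{area}\partial\Omega=\int_\Omega\Delta\big(\tfrac12d(\cdot,p)^2\big)\le2n\operatorname{vol}\Omega .$$
Together these give $r\le3200\,n^2\varepsilon^{-2}\sqrt\Lambda/\kappa$. Since $\rho=2r/\varepsilon$, the theorem follows. ∎

## 6 Riemannian Convexity of Large Balls Implies Flatness

The preceding bounds use curvature throughout the manifold. For balls, nonzero curvature at a single point is already an obstruction.

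**Theorem 6.1 (Rigidity).** *If $\mathcal M$ is not flat, then for every sufficiently large $r$, some ball of radius $r$ is not Riemannian convex. Hence all balls of $\mathcal M$ are Riemannian strongly convex if and only if $\mathcal M$ is Euclidean.*

*Proof.* Choose a complete unit-speed geodesic $\gamma$ with $A_{\gamma'(0)}\ne0$. Let $b_\pm$ be the Busemann functions of the rays $t\mapsto\gamma(\pm t)$.

There is a point $q$ with $\nabla b_+(q)\ne-\nabla b_-(q)$. Otherwise the two Hessians would be positive semidefinite with sum zero. Then $-\nabla b_+$ would be a parallel field extending $\gamma'$, which forces $A_{\gamma'}=0$. Let $\psi>0$ be the angle between $\nabla b_-(q)$ and $-\nabla b_+(q)$, and put $h=d(q,\gamma(0))$.

Suppose that $\mathcal C=B(\gamma(R),3R)$ is Riemannian convex for arbitrarily large $R$. Set
$$x=\gamma(-R),\qquad p=\gamma(R),\qquad z=\gamma(4R).$$
Then $\delta(x)=R$ and $d(x,z)=5R$. For large $R$, the point $q$ is interior to $\mathcal C$. Let $y$ be the exit point of the ray from $x$ through $q$.

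Euclidean comparison for the triangle $x,q,\gamma(0)$ shows that $\theta=\angle_x(y,z)$ is acute, with $\sin\theta\le h/R$. By (3),
$$\frac1{d(x,y)}\le\frac1{5R}+\frac h{R^2},\qquad\text{so}\qquad d(x,y)\ge5R-25h .$$
It follows that $4R-26h\le d(q,y)\le4R+h$. Moreover, $|d(q,p)-R|\le h$, $d(p,y)=3R$, and $\angle_q(y,p)\to\psi$. Apply (1) at $q$, divide by $R^2$, and let $R\to\infty$. We obtain $9\ge17-8\cos\psi$, which contradicts $\psi>0$. ∎

## 7 Examples: Balls in Hyperbolic Space

Let $\mathbb H^n$ have curvature $-1$. Its balls are all geodesically strongly convex in the sense of [16, Definition 3.2], by [16, Theorem 5.2]. We determine which of them are Riemannian strongly convex.

### 7.1 The Critical Radius

For $s>0$, put
$$U(s)=2\cosh^2s\,(s\tanh s-1),\qquad V(s)=s\tanh s-2-\frac{s^2}{\cosh^2s},$$
and define $r_*>0$ by
$$\cosh^2r_*=\min_{V(s)>0}\frac{U(s)}{V(s)}.$$
On $\{V>0\}$ we have $U/V>2\cosh^2s$, and $U/V\to\infty$ as $V\to0$. The minimum is therefore attained at some $s_*<r_*$. Numerically, $s_*\approx2.63$ and $r_*\approx3.60$.

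**Theorem 7.1 (Critical Radius).** *A ball of radius $r$ in $\mathbb H^n$ is Riemannian convex if and only if $r\le r_*$. It is Riemannian strongly convex if and only if $r<r_*$. Every Riemannian convex body in $\mathbb H^n$ has inradius at most $r_*$.*

*Proof.* Let $\mathcal B=B(o,r)$ and $x\in\mathcal B$. The set $\mathcal B_x$ has smooth boundary and is rotationally symmetric about an axis through $0$ and $\operatorname{Exp}_x^{-1}o$. It is convex exactly when its profile curve has nonnegative curvature. Its principal curvatures are all positive exactly when the profile has positive curvature. By compactness of $\mathcal B\times\partial\mathcal B$, positivity for all $x$ gives a uniform $\alpha$. So it suffices to find the sign of the curvature when $n=2$.

*Reduction to $x\in\partial\mathcal B$.* Fix $y\in\partial\mathcal B$. If $y=x$, the curvature of $\partial\mathcal B_x$ at $0$ is $\coth r>0$. Otherwise, near $y$ the circle is a graph $t(\theta)$ in polar coordinates at $x$. In a metric $dt^2+f(t)^2d\theta^2$, such a graph has curvature
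$$\frac{f^2f'+2f'\dot t^2-f\ddot t}{(f^2+\dot t^2)^{3/2}} .$$
For $f(t)=t$, this has the sign of $D=t^2+2\dot t^2-t\ddot t$. For $f=\sinh$, it equals $\coth r$.

Let $c=\sinh t/(\sinh^2t+\dot t^2)^{1/2}\in(0,1]$. This is the cosine of the angle at $y$ between the geodesic arriving from $x$ and the outer normal. Eliminating $\ddot t$ gives
$$\frac{c^3D}{t\sinh^2t}=\coth r-c^3\Big(\coth t-\frac t{\sinh^2t}\Big)-2c(1-c^2)\Big(\coth t-\frac1t\Big).$$
Both functions of $t$ in parentheses are increasing, since their derivatives are $2(t\coth t-1)/\sinh^2t$ and $t^{-2}-\sinh^{-2}t$. Moving $x$ away from $y$ along their chord leaves $c$ unchanged. Hence the right side is smallest when $x\in\partial\mathcal B$.

*The case $x\in\partial\mathcal B$.* Measure $\theta$ from the direction of $o$. The circle is given by $t=2s$, where $\tanh s=\tanh r\cos\theta$ and $0<s\le r$. Differentiating,
$$\dot s^2=\cosh^2s\Big(1-\frac{\cosh^2s}{\cosh^2r}\Big),\qquad\ddot s=2\dot s^2\tanh s-\sinh s\cosh s .$$
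Therefore
$$\frac D{4\cosh^2s}=\frac{s^2}{\cosh^2s}+s\tanh s+2(1-s\tanh s)\Big(1-\frac{\cosh^2s}{\cosh^2r}\Big)=\frac{U(s)}{\cosh^2r}-V(s).$$
The middle expression is positive if $s\tanh s\le1$. The last one is positive if $s\tanh s>1$ and $V(s)\le0$. When $V(s)>0$, the sign is that of $U/V-\cosh^2r$.

So $D>0$ everywhere if $r<r_*$. If $r=r_*$, then $D\ge0$, with equality at $s_*$. If $r>r_*$, then $D<0$ at $s_*$. This proves both statements about balls.

*The inradius.* Suppose a Riemannian convex body $\mathcal C$ has inradius $r>r_*$. Let $\mathcal B\subseteq\mathcal C$ be a ball of radius $r$ touching $\partial\mathcal C$ at $y$. By the above and rotational symmetry, there is $x\in\mathcal B$ such that $\partial\mathcal B_x$ has a negative principal curvature at $\operatorname{Exp}_x^{-1}y$. But the convex set $\mathcal C_x\supseteq\mathcal B_x$ has a supporting hyperplane at that point, which is a contradiction. ∎

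**Example: Symmetric Spaces.** Let a symmetric space have minimal sectional curvature $-\Lambda<0$. The longest root gives a totally geodesic plane of curvature $-\Lambda$ through every point. By Lemma 4.1(a) and Theorem 7.1, Riemannian convex bodies have inradius at most $r_*/\sqrt\Lambda$. For positive definite matrices, $\Lambda=1/2$, and the bound is $\sqrt2\,r_*\approx5.1$.

### 7.2 Optimality of the Diameter Bound

Theorem 7.1 shows that the constant $34$ in Theorem 3.3 cannot be lowered below $2r_*\approx7.2$. The dependence on the defect is optimal up to a constant factor.

**Proposition 7.2 (Defect of Large Balls).** *For all sufficiently large $r$, a ball of radius $r$ in $\mathbb H^n$ has defect at most $2r/\ln r$.*

The proof is in Appendix A.2. Together with Theorem 3.3, it shows that the infimum of the defect over bodies of diameter $2r$ in $\mathbb H^n$ is $\Theta(r/\log r)$ as $r\to\infty$, uniformly in $n$.

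## 8 Conclusion

In negative curvature, the small size of the known Riemannian strongly convex sets is forced by the definition. Changing the shape or letting the strong convexity parameter tend to zero gains at most a constant factor. In particular, on a large feasible body, the Frank–Wolfe subproblem has a nonconvex tangent-space domain at some base point. Guarantees on large domains must therefore rest on weaker conditions, such as the geodesic strong convexity or scaling inequalities of [16].

Three questions remain open. The first is the best constant in Theorem 3.3. The second is whether Theorem 5.1 holds for the diameter, or without the lower Ricci bound. The third is whether some nonflat Cartan–Hadamard manifold can be exhausted by Riemannian convex bodies, which Theorem 6.1 does not exclude.

## Appendix A Technical Lemma and Deferred Proof

### A.1 First Moment of an Asymmetric Gauge

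The following is a quantitative form of the classical fact that the Steiner point of a convex set lies in its relative interior.

**Lemma A.1.** *Let $\varepsilon=32^{-n}/16$, and let $f:\mathbb R^n\to[0,\infty)$ be sublinear and $1$-Lipschitz. If a unit vector $u$ satisfies $f(u)\le\varepsilon$ and $f(-u)\ge1/4$, then $\|\mathbb E_v[f(v)v]\|\ge\varepsilon/n$.*

*Proof.* At every point $w$ of differentiability,
$$\partial_uf(w)\le f(w+u)-f(w)\le f(u)\le\varepsilon .$$
If $\|w+u\|\le1/16$, then $f(w+u)\le1/16$ and $f(w)\ge3/16$, so $\partial_uf(w)\le-1/8$. By homogeneity, this bound also holds on the ball of radius $1/32$ around $-u/2$. The average of $\partial_uf$ over the unit ball is therefore at most $\varepsilon-32^{-n}/8=-\varepsilon$. By the divergence theorem, that average equals $n\,\mathbb E_v[f(v)\langle v,u\rangle]$. ∎

### A.2 Proof of Proposition 7.2

Let $\mathcal B=B(o,r)$ and $x\in\mathcal B$. Put $a=d(x,o)$ and $\delta=r-a$. For a unit vector $u$, let $\tau$ and $\hat\tau$ be the largest $t\ge0$ such that $tu$ lies in $\mathcal B_x$ and in $\operatorname{conv}(\mathcal B_x)$, respectively. Then $\delta\le\tau\le\hat\tau\le2r$. We must show that $\hat\tau\le(2r/\ln r)\,\tau$.

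This is clear if $\tau\ge\ln r$, so assume $\delta\le\tau<\ln r$. Let $\theta$ be the angle between $u$ and the direction of $o$. The convex function $\varphi(t)=d(o,\operatorname{Exp}_x(tu))$ satisfies $\varphi(0)=a$, $\varphi'(0)=-\cos\theta$, $\varphi(\tau)=r$, and
$$\cosh\varphi(t)=\cos^2\tfrac\theta2\,\cosh(a-t)+\sin^2\tfrac\theta2\,\cosh(a+t).\tag{5}$$
Below, $r$ exceeds a sufficiently large absolute constant.

*Case 1: $\tau\ge1$.* Consider any point of $\mathcal B_x$, with polar coordinates $(t,\omega)$, and write $\sigma=\sin(\omega/2)$. Formula (5) in that direction gives $\sigma^2e^{t}\le2e^{\delta}$. Since $2\sigma\ln(2/\sigma^2)\le3$ on $(0,1]$, and since the distance to $o$ is convex, we get
$$t\sin\omega\le\delta+3,\qquad t\cos\omega\ge-\delta .$$
These inequalities define a convex half-cylinder, so they also hold at $(\hat\tau,\theta)$.

At $t=\tau$, the first term of (5) is at most $\cosh(r-1)\le\frac12\cosh r$. Hence $e^\tau\sin^2(\theta/2)\ge1/2$, and so $\theta\ge r^{-1/2}$. The half-cylinder inequalities now give $\hat\tau=O(\sqrt r\ln r)\le2r/\ln r$, which suffices.

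*Case 2: $\tau<1$.* Here $a>r-1$. For $0<\theta<\pi$, differentiating (5) gives
$$\varphi''=\sin^2\theta\;\frac{\sinh^2a\,\cosh\varphi}{\sinh^3\varphi}.$$
Since $e^2<8$, we have $\varphi''\ge\frac18\sin^2\theta$ as long as $\varphi\le r$, and $\varphi''\le8\sin^2\theta$ on $[0,1]$.

The lower bound applies in every direction. Thus $\mathcal B_x$ lies in the convex paraboloid $\{-t\cos\omega+\frac1{16}t^2\sin^2\omega\le\delta\}$, and so does its convex hull. Combining this with the upper bound on $[0,\tau]$, we obtain
$$-\hat\tau\cos\theta+\tfrac1{16}\hat\tau^2\sin^2\theta\ \le\ \delta\ \le\ -\tau\cos\theta+4\tau^2\sin^2\theta .\tag{6}$$
If $\tau>0$ and $\sin\theta\ne0$, then
$$\tfrac1{16}\hat\tau\sin^2\theta\le\frac\delta{\hat\tau}+\cos\theta\le\frac\delta\tau+\cos\theta\le4\tau\sin^2\theta,$$
so $\hat\tau\le64\tau$.

If $\tau=0$, then $\delta=0$ and $\cos\theta\le0$, so (6) gives $\hat\tau=0$. If $\theta=\pi$, then (6) gives $\hat\tau\le\delta\le\tau$. The direction $\theta=0$ has $\tau\ge r$, so it does not occur in this case. ∎
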